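\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Feedback Linearized Model Predictive Control Strategy for Global Tracking of Strictly Admissible Trajectories by Constrained Cars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper addresses trajectory tracking for a kinematic car with bounded speed, steering rate and steering angle. We design a Model Predictive Control (MPC) scheme that solves two convex quadratic programs per sampling period, on exact models obtained by dynamic feedback linearization. The reference can be any trajectory of the car that is available over the prediction horizon and keeps a known margin from the three bounds. It may stop, reverse or stand still. For every horizon, every sampling time below an explicit threshold and every initial state with admissible steering angle, the programs are always feasible and the constraints hold in continuous time. Without disturbances, the full tracking error converges to zero at a prescribed exponential rate, after a delay linear in the initial error. Small disturbances on position and heading cause small errors. The transient due to a small initial error can be kept of the order of its square root, and we show that no controller achieves a better exponent on this class of references. The results are theoretical.
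\end{abstract}

\section{INTRODUCTION}
An autonomous car is expected to follow whatever feasible motion its planner produces, whether that is cruising, waiting at a junction, reversing or parking. It must do so within its limits on speed and steering, and with computations light enough to run onboard. These requirements are hard to combine. The kinematics is nonlinear, and its linear approximation loses controllability whenever the car stops \cite{deluca}.

Feedback Linearization (FL) is a classical answer for moving references. Input-output FL controls a point ahead of the car, and the rest of the state follows only if the internal dynamics is stable \cite{deluca,wang}. Dynamic FL controls the whole state but is singular at rest. Fliess \emph{et al.} \cite{fliess} remove this singularity by a time scaling, and Tariq \emph{et al.} \cite{tariq} use a relaxed Quadratic Program (QP) to drive a unicycle through stops and reversals. Bounded inputs have been handled by Lyapunov methods, see \cite{jiang,lee}, and \cite{laghrouche} for global path following by a car whose speed stays away from zero. Convergence results of this kind place conditions on the motion of the reference. For instance, the unified design in \cite{maghenem} asks that the reference velocities be either persistently exciting or integrable. Liz\'arraga \cite{lizarraga} showed that such conditions cannot be avoided within a broad class of regular feedbacks. The transverse function approach \cite{morin} accepts arbitrary references, and in general guarantees convergence to a neighborhood. For a fixed target, exponential or faster convergence is available \cite{bennani,mcloskey,todorovski,grushkovskaya}.

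MPC, for its part, treats constraints directly. Nonlinear schemes track reachable references under stabilizability conditions along them \cite{kohler}, or locally stabilize a setpoint by means of nonquadratic costs \cite{krendelsberger}. Both lead to nonconvex programs for the car. The work closest to ours is that of Tiriolo and Lucia \cite{TL}, who combine input-output FL with a dual-mode MPC and obtain a QP. Their main theorem states that, if the program is initially feasible, the bounds on speed and steering rate are met and the tracking error stays bounded. It concerns smooth forward-moving references, it does not enforce the limit on the steering angle and, as its authors note, it does not give convergence.

We are not aware of an earlier controller, convex or not, with a global exponential error bound that is uniform over all strictly admissible references of the car and respects all three limits.

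\subsection{Paper's Contribution and Organization}
We give such a controller and keep the convexity of \cite{TL}. We require a known margin between the reference and the limits, a hypothesis not made in \cite{TL}, and an explicit bound on the sampling time. The contributions are the following.
\begin{itemize}
\item The QPs are feasible at all times, for every horizon and every initial state with admissible steering angle. All three constraints hold also between samples.
\item Bounded tracking is strengthened to global exponential tracking of the full state, in the sense of Problem~\ref{prob}, with robustness to small disturbances on position and heading. No condition is placed on the direction or on the excitation of the reference (Theorem~\ref{thm:main}).
\item A small initial error $E$ causes a transient of order $E^{1/2}$, or $E^{1/3}$ if the controller adds only a bounded number of reversals per period. Both exponents are optimal for a parked reference. Among references with Lipschitz speed, order $E$ is attainable exactly when the speed is persistently exciting, and the same scheme, suitably tuned, attains it (Theorem~\ref{thm:limits}).
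\end{itemize}

Several ingredients are borrowed. The use of the reference's arc length to desingularize dynamic FL is from \cite{fliess}, and the heading-position cascade follows \cite{panteley}. Back-and-forth motion is the usual way to move a car sideways \cite{murray,bennani}. Our terminal constraint is a variant of that in \cite{fagiano}, and exponentially growing weights go back to \cite{anderson}. What we add is an admissible auxiliary trajectory that supplies, along any reference, an amount of motion matched to the predicted error, together with a convex scheme built on it and its sharp analysis.

Section~\ref{sec:prelim} introduces the model and the problem. Section~\ref{sec:sol} develops the controller and proves the main theorem. Section~\ref{sec:limits} establishes the lower bounds, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
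The plane is identified with $\mathbb C$, and $\ii$ is the imaginary unit. A complex entry of a vector counts as two real entries. We write $\|\cdot\|$ for the Euclidean norm and $\ninf{\cdot}$ for the maximum norm, so that $\ninf{z}\le|z|\le\sqrt2\ninf{z}$ for $z\in\mathbb C$. Further, $(a)_+=\max\{a,0\}$, and $\sat_a$ is the projection onto $[-a,a]$. Given a sampling time $T_s$, we set $t_k=kT_s$ and call $I_k=[t_k,t_{k+1}]$ the $k$-th period. The value of $z(t_j)$ predicted at $t_k$ is $z(j|k)$. Inputs are measurable, and statements about inputs and derivatives hold almost everywhere.

\subsection{Car-like vehicle modeling}
The state is $q=(p,\theta,\varphi)$, where $p=x+\ii y$ is the midpoint of the rear axle, $\theta\in\mathbb R$ is the heading and $\varphi$ is the steering angle. With wheelbase $l$ and curvature $\kappa(\varphi)=\tan(\varphi)/l$, the kinematics is \cite{deluca}
\begin{equation}\label{eq:car}
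\dot p=ve^{\ii\theta}+d_p,\qquad \dot\theta=v\kappa(\varphi)+d_\theta,\qquad \dot\varphi=\omega .
\end{equation}
The inputs are $v$ and $\omega$. The disturbances are unknown measurable functions with $|d_p|,|d_\theta|\le\delta$, and $\delta=0$ gives the model of \cite{TL}. The constraints are
\begin{equation}\label{eq:constr}
|v|\le\bar v,\qquad|\omega|\le\bar\omega,\qquad|\varphi|\le\bar\varphi ,
\end{equation}
with $\bar v,\bar\omega>0$ and $0<\bar\varphi<\pi/2$. We put $\bar\kappa=\kappa(\bar\varphi)$ and assume throughout that
\begin{equation}\label{eq:Ts}
\bar v\bar\kappa T_s\le1 .
\end{equation}
For the vehicle used in \cite{TL}, this allows $T_s$ up to $0.37$\,s.

\subsection{Problem's statement}
\begin{assumption}\label{ass}
The reference $q_r$ solves \eqref{eq:car} without disturbances, with inputs $v_r,\omega_r$. For a known $\sigma\in(0,1)$,
\[
|v_r|\le\sigma^3\bar v,\qquad|\omega_r|\le\sigma^3\bar\omega,\qquad|\varphi_r|\le\sigma^3\bar\varphi .
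\]
At time $t_k$, the reference and its inputs are available on $[t_k,t_{k+N}]$, where $N\ge1$ is the prediction horizon.
\end{assumption}

Any uniform margin can be written in this form. In Sections~\ref{sec:prelim} and~\ref{sec:sol}, the letters $C$ and $K$ denote positive constants that depend only on the \emph{design data}, namely $l,\bar v,\bar\omega,\bar\varphi,\sigma$ and the tuning parameters. They do not depend on the reference, the initial state or the disturbances, and $C$ may change from line to line.

\begin{problem}\label{prob}
Let $\lambda>0$ be given. Put $\tilde q=q-q_r$, $E=\|\tilde q(0)\|$ and
\begin{equation}\label{eq:B}
B_K(t)=Ee^{-\lambda(t-KE)_+}+\delta .
\end{equation}
Design a controller that, from every initial state with $|\varphi(0)|\le\bar\varphi$, fulfills \eqref{eq:constr} and ensures, for some $s\in(0,1]$ and all sufficiently small $\delta$,
\begin{equation}\label{eq:goal}
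\|\tilde q(t)\|\le C\big(B_C(t)+B_C(t)^{s}\big),\qquad\forall t\ge0 .
\end{equation}
\end{problem}

For $\delta=0$, \eqref{eq:goal} implies the stable full-state tracking sought in \cite{TL}. It also implies convergence from every initial state, with asymptotic rate $s\lambda$.

\begin{remark}
The output of \cite{TL}, a point at distance $\Delta$ ahead of the front wheel, is not suited to Problem~\ref{prob}. If this point tracks a reference along the $x$ axis exactly, then $\psi=\theta+\varphi$ obeys $\dot\psi=-v_r\sin(\psi)/\Delta$. The equilibrium $\psi=0$ is unstable for $v_r<0$ and not attractive for $v_r=0$. We therefore use another linearization, and no result of \cite{TL} is needed below.
\end{remark}

\section{Proposed Solution}\label{sec:sol}
We first replace the reference by a nearby auxiliary trajectory that moves enough. Around it, the error dynamics is exactly linearized, and boxes that imply \eqref{eq:constr} are found. A terminal constraint that can always be met then completes the MPC.

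\subsection{Auxiliary Trajectory}
Fix a length $\bar L$ with
\begin{equation}\label{eq:Lbar}
0<\bar L\le\min\{1,\ \sigma^2(1-\sigma)\bar vT_s/2\}.
\end{equation}
A \emph{stroke} of length $L$ is a time interval on which a trajectory travels the distance $L$ and its speed does not change sign. The auxiliary trajectory $q_a$, with inputs $v_a,\omega_a$, is defined period by period. In $I_j$ we select $M_j$ strokes of $q_a$, each of length $L_j$. There are three types of period.

\emph{Moving.} The reference has a stroke of length $\bar L$ in $I_j$. We select one such stroke and set $q_a=q_r$, $M_j=1$, $L_j=\bar L$. The controller assigns every other period to one of the next two types.

\emph{Idle.} We set $q_a=q_r$ and $M_j=L_j=0$.

\emph{Rocking.} Here $L_j>0$ and an integer $M_j\ge1$ are given, with $M_jL_j\le\bar L$. Let $h=L_j/(\sigma^2\bar v)$ and $H=2h/(1-\sigma)$, so that $M_jH\le T_s$ by \eqref{eq:Lbar}. For $\tau=t_j+mH$, $m=0,\dots,M_j-1$, the auxiliary trajectory starts from $q_r(\tau)$ and
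\begin{itemize}
\item on $[\tau,\tau+h]$, uses $v_a=\sigma^2\bar v$, $\omega_a=0$, and this is a selected stroke;
\item on $[\tau+h,\tau+2h]$, uses $v_a=-\sigma^2\bar v$, $\omega_a=0$;
\item on $[\tau+2h,\tau+H]$, equals $q_r\big(\tau+(t-\tau-2h)/\sigma\big)$.
\end{itemize}
On the rest of $I_j$ we set $q_a=q_r$.

Let $\rho_j=L_j$ if $I_j$ is rocking, and $\rho_j=0$ otherwise.

\begin{lemma}\label{lem:aux}
The function $q_a$ solves \eqref{eq:car} without disturbances, $q_a(t_j)=q_r(t_j)$ for all $j$, and
\[
|v_a|\le\sigma^2\bar v,\qquad|\omega_a|\le\sigma^2\bar\omega,\qquad|\varphi_a|\le\sigma^3\bar\varphi .
\]
Moreover, $\|q_a-q_r\|\le C\rho_j$ on $I_j$.
\end{lemma}
\begin{proof}
Only rocking periods need attention. The second phase retraces the first, so $q_a(\tau+2h)=q_r(\tau)$. The model has no drift, so the third phase is a solution whose inputs are reference inputs divided by $\sigma$. It ends at $q_r(\tau+H)$ because $H-2h=\sigma H$. The angle $\varphi_a$ only takes values of $\varphi_r$. Finally, $q_a$ and $q_r$ have bounded derivatives and agree at $\tau$, and $H\le CL_j$.
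\end{proof}

\subsection{Dynamic Feedback Linearization}
The controller generates a real signal $\chi$ and complex signals $c,b$. They are Lipschitz, with $\dot c=v_ab$ and $|c|\le1/2$. Writing $\kappa_a=\kappa(\varphi_a)$, we define
\begin{equation}\label{eq:kd}
\zeta=\chi+\im\frac{b}{1+c},\qquad\kappa_d=\frac{\kappa_a+\zeta}{|1+c|},
\end{equation}
and $\varphi_d=\arctan(l\kappa_d)$. The inputs of the car are
\begin{equation}\label{eq:law}
v=|1+c|\,v_a,\qquad\omega=\sat_{\bar\omega}\big(\dot\varphi_d-k_s(\varphi-\varphi_d)\big),
\end{equation}
where
\begin{equation}\label{eq:ks}
k_s\ge\max\{\lambda,\ \bar\omega/((1-\sigma)\bar\varphi)\}.
\end{equation}
No division by a speed occurs. The steering, heading and position errors are measured by
\[
z_0=\varphi-\varphi_d,\quad z_1=\theta-\theta_a-\arg(1+c),\quad z_2=p-p_a .
\]

\begin{lemma}\label{lem:FL}
Under \eqref{eq:law}, with $d_1=v(\kappa(\varphi)-\kappa_d)+d_\theta$,
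\begin{subequations}\label{eq:z}
\begin{align}
\dot z_1&=v_a\chi+d_1,\label{eq:z1}\\
\dot z_2&=v_ae^{\ii\theta_a}\big((1+c)e^{\ii z_1}-1\big)+d_p.\label{eq:z2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
We have $\dot\theta=v\kappa_d+d_1=v_a(\kappa_a+\zeta)+d_1$ and $\dot\theta_a=v_a\kappa_a$. The derivative of $\arg(1+c)$ is $v_a\im(b/(1+c))$. This gives \eqref{eq:z1}. Equation \eqref{eq:z2} follows from $ve^{\ii\theta}=v_a(1+c)e^{\ii(\theta_a+z_1)}$.
\end{proof}

Thus $z_1$ is linear in $\chi$ and, once $z_1$ has been planned, $z_2$ is affine in $c$. This holds for errors of any size and for either sign of $v_a$.

\subsection{Prediction Model and Constraint Characterization}
Let $\Gamma(u)=30u^2(1-u)^2$. Its integral over $[0,1]$ is $1$, and both $\Gamma$ and $\Gamma'$ vanish at $0$ and $1$. On $[0,1]$ we have $0\le\Gamma\le2$, $|\Gamma'|\le6$ and $|\Gamma''|\le60$. On a selected stroke $[\tau,\tau']\subset I_j$, put $\ell=\int_\tau^{\tau'}v_a=\pm L_j$ and $u(t)=\ell^{-1}\int_\tau^tv_a$, and define the pulses
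\[
g=\frac{\Gamma(u)}{M_j\ell},\qquad\hat g=\frac{\Gamma'(u)}{M_j\ell^2}.
\]
Outside the selected strokes, $g=\hat g=0$. The pulses are continuous and vanish at the sampling instants, and $\dot g=v_a\hat g$. If $I_j$ is not idle, then
\begin{equation}\label{eq:unit}
v_ag\ge0,\qquad\int_{I_j}v_ag\,dt=1 .
\end{equation}
With $\Lambda_j=M_jL_j^3$, we also have on $I_j$
\begin{equation}\label{eq:pulse}
\Lambda_j|g|\le2L_j^2,\quad\Lambda_j|\hat g|\le6L_j,\quad\Lambda_j|\dot{\hat g}|\le60\bar v .
\end{equation}

The controller has the states $\xi_1=\chi^0\in\mathbb R$ and $\xi_2=(c^0,b^0)\in\mathbb C^2$. Its decision variables on $I_j$ are $w_n(j)=(\mu_n(j),\alpha_n(j))$, real for $n=1$ and complex for $n=2$. On $I_j$ we set
\begin{equation}\label{eq:comp}
\begin{aligned}
\dot\chi^0&=\mu_1(j),&\chi&=\chi^0+\alpha_1(j)g,\\
\dot c^0&=v_ab^0,&c&=c^0+\alpha_2(j)g,\\
\dot b^0&=\mu_2(j),\quad&b&=b^0+\alpha_2(j)\hat g .
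\end{aligned}
\end{equation}
Then $\dot c=v_ab$, as required. Integrating \eqref{eq:z} and \eqref{eq:comp} over $I_j$ with $d_1=d_p=0$ gives the prediction models
\begin{equation}\label{eq:pred}
\begin{aligned}
\xi_n(j+1)&=A_n(j)\begin{bmatrix}\xi_n(j)\\ \mu_n(j)\end{bmatrix},\\
z_n(j+1)&=z_n(j)+F_n(j)\begin{bmatrix}\xi_n(j)\\ \mu_n(j)\end{bmatrix}\\
&\quad+G_n(j)\alpha_n(j)+f_n(j).
\end{aligned}
\end{equation}
No discretization error is involved. The coefficients are integrals of known functions. Among them, $F_2,G_2,f_2$ depend on the planned signal $z_1(\cdot)$, and the others only on the auxiliary trajectory and its strokes. In particular,
\begin{equation}\label{eq:G}
G_1(j)=\int_{I_j}v_ag\,dt,\quad G_2(j)=\int_{I_j}v_ag\,e^{\ii(\theta_a+z_1)}dt .
\end{equation}

The constraints \eqref{eq:constr} will be replaced by the boxes
\begin{equation}\label{eq:box}
\ninf{\xi_n(j)}\le\epsilon,\quad\ninf{\mu_n(j)}\le\epsilon,\quad\ninf{\alpha_n(j)}\le\epsilon\Lambda_j .
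\end{equation}
To choose $\epsilon>0$, put $\eta=2(7+\bar vT_s+60\bar v)\epsilon$ and $\eta'=2l(\bar\kappa+3)\eta$, and require
\begin{equation}\label{eq:eps}
\begin{gathered}
\eta\le\tfrac12,\qquad\sigma^2(1+\eta)\le1,\qquad\sigma^3\bar\varphi+\eta'\le\sigma\bar\varphi,\\
\sigma^2\bar\omega e^{\eta'}+l(3+2\bar v+\bar v\bar\kappa)\eta\le(1-\eta)\sigma\bar\omega .
\end{gathered}
\end{equation}
These inequalities are strict at $\epsilon=0$, so they hold for all small $\epsilon$.

\begin{lemma}\label{lem:constr}
Let $|\varphi(0)|\le\bar\varphi$ and $\xi_1(0)=0$, $\xi_2(0)=0$. If \eqref{eq:box} holds for $n=1,2$ and all $j$, then \eqref{eq:law} is well defined, \eqref{eq:constr} holds for all $t\ge0$, and
\begin{equation}\label{eq:z0}
|z_0(t)|\le\min\{2\bar\varphi,\ Ee^{-\lambda(t-CE)_+}\}.
\end{equation}
\end{lemma}
\begin{proof}
On each period $\chi^0$ and $b^0$ are affine in time. Hence $|\chi^0|\le\epsilon$, $|b^0|\le\sqrt2\epsilon$ and $|c^0|\le\sqrt2(1+\bar vT_s)\epsilon$. By \eqref{eq:pulse} and $L_j\le1$,
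\begin{equation}\label{eq:eta}
|\chi|,\ |\dot\chi|,\ |c|,\ |b|,\ |\dot b|\le\eta .
\end{equation}
In particular $|c|\le1/2$ and $|v|\le(1+\eta)\sigma^2\bar v\le\bar v$. The bound on $\omega$ is built into \eqref{eq:law}.

Let $\varrho=|1+c|$. From \eqref{eq:eta} we get $|\varrho-1|\le\eta$, $|\dot\varrho|\le\bar v\eta$, $|\zeta|\le3\eta$ and
\[
|\dot\zeta|\le|\dot\chi|+2|\dot b|+4\bar v|b|^2\le(3+2\bar v)\eta .
\]
It follows that $l|\kappa_d-\kappa_a|\le\eta'$. Therefore $|\varphi_d|\le\sigma^3\bar\varphi+\eta'\le\sigma\bar\varphi$ and $|\kappa_d|\le\bar\kappa$. Differentiating \eqref{eq:kd} and using $l\dot\kappa_a=(1+l^2\kappa_a^2)\omega_a$ gives
\[
\varrho\,\dot\varphi_d=\frac{1+l^2\kappa_a^2}{1+l^2\kappa_d^2}\,\omega_a+\frac{l(\dot\zeta-\kappa_d\dot\varrho)}{1+l^2\kappa_d^2}.
\]
The function $u\mapsto\log(1+u^2)$ is $1$-Lipschitz, so the first fraction is at most $e^{\eta'}$. The last inequality in \eqref{eq:eps} now yields $|\dot\varphi_d|\le\sigma\bar\omega$.

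If $\varphi\ge\bar\varphi$, then $k_sz_0\ge\bar\omega$ by \eqref{eq:ks}, and so $\omega<0$. The case $\varphi\le-\bar\varphi$ is symmetric. Hence $|\varphi|\le\bar\varphi$ and $|z_0|\le2\bar\varphi$ at all times. Finally, \eqref{eq:law} gives
\[
\tfrac{d}{dt}|z_0|\le-\min\{k_s|z_0|,\ (1-\sigma)\bar\omega\},
\]
and $|z_0(0)|=|\varphi(0)-\varphi_r(0)|\le E$. After a time at most $E/((1-\sigma)\bar\omega)$, the first term is the smaller one. Since $k_s\ge\lambda$, \eqref{eq:z0} follows.
\end{proof}

The boxes involve only variables of the controller. Neither a large error nor a disturbance can therefore make them infeasible.

\subsection{Terminal Constraint Design}
The pulses can reduce the error in one period while leaving the controller at rest at both ends.

\begin{proposition}\label{prop:term}
Let $\xi_n(j)=0$, and let $z^\circ$ be the value of $z_n(j+1)$ given by \eqref{eq:pred} for $w_n(j)=0$. If $n=2$, suppose that the planned $\chi$ satisfies $|\chi|\le\eta$ on $I_j$. Then there is $\alpha$ with
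\[
\ninf{\alpha}\le\min\{\epsilon\Lambda_j,\ 2\ninf{z^\circ}\}
\]
such that $w_n(j)=(0,\alpha)$ gives $\xi_n(j+1)=0$ and
\[
\ninf{z_n(j+1)}=\big(\ninf{z^\circ}-\epsilon\Lambda_j/2\big)_+ .
\]
\end{proposition}
\begin{proof}
If $I_j$ is idle or $z^\circ=0$, take $\alpha=0$. Otherwise we claim that $|G_n(j)|\ge1/\sqrt2$. For $n=1$, \eqref{eq:unit} gives $G_1(j)=1$. For $n=2$, note that
\[
\arctan(l|\kappa_a+\chi|)\le|\varphi_a|+l\eta\le\bar\varphi .
\]
So the planned angle $\theta_a+z_1$, whose derivative is $v_a(\kappa_a+\chi)$, changes at rate at most $\bar v\bar\kappa$. By \eqref{eq:Ts}, it stays within $1/2$ of its value at the midpoint of $I_j$. Then \eqref{eq:unit} and \eqref{eq:G} give $|G_2(j)|\ge\cos(1/2)>1/\sqrt2$.

Now let $\varsigma=\min\{1,\epsilon\Lambda_j/(2\ninf{z^\circ})\}$ and $\alpha=-\varsigma z^\circ/G_n(j)$. Then $\ninf{\alpha}\le\sqrt2\varsigma|z^\circ|\le2\varsigma\ninf{z^\circ}$ and $z_n(j+1)=(1-\varsigma)z^\circ$.
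\end{proof}

The amount of rocking is matched to the error to be removed. Fix $\beta\in\{2,3\}$ and put $r=\epsilon\bar L^3/4$. To an error level $R>0$ we associate
\begin{equation}\label{eq:rule}
L_j=\bar L\min\{1,(R/r)^{1/\beta}\},\quad M_j=\big\lfloor(\bar L/L_j)^{3-\beta}\big\rfloor .
\end{equation}
Then $M_jL_j\le\bar L$, and $M_j=1$ if $\beta=3$. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$,
\begin{equation}\label{eq:cap}
\epsilon\Lambda_j/2\ge r(L_j/\bar L)^\beta=\min\{r,R\}.
\end{equation}
In a moving period, $\epsilon\Lambda_j/2=2r$.

The next lemma describes the effect of repeated corrections of this kind.

\begin{definition}
A nonnegative sequence $a(k)$ is \emph{decaying} if $a(k)\le CB_C(t_k)$ for all $k$.
\end{definition}

The function $B_K(t)$ is nondecreasing in $K$ and nonincreasing in $t$, and
\begin{equation}\label{eq:shift}
B_K(t-T)\le e^{\lambda T}B_K(t),\qquad T\ge0 .
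\end{equation}
Hence sums, constant multiples and fixed shifts of decaying sequences are decaying.

\begin{lemma}\label{lem:seq}
Let $R,D$ be nonnegative sequences with $R(0)\le KE$ and $D(k)\le K\min\{1,B_K(t_k)\}$. Suppose that $R(k)\le R(k-1)+D(k)$ for all $k\ge1$, and that
\begin{equation}\label{eq:drop}
R(k)\le(R(k-1)-r)_++D(k)
\end{equation}
for at least one of any $N$ consecutive indices $k\ge1$. If $\delta\le r/(4NK)$, then $R$ is decaying.
\end{lemma}
\begin{proof}
Let $x_m=R(mN)$ and $S_m=\sum_{k=mN+1}^{(m+1)N}D(k)$. Since $(a+d-r)_+\le(a-r)_++d$ for $d\ge0$,
\begin{gather*}
x_{m+1}\le(x_m-r)_++S_m,\\
S_m\le NK\min\{1,B_K(t_{mN})\}.
\end{gather*}
Let $m_1$ be the least $m\ge0$ with $NKEe^{-\lambda(t_{mN}-KE)_+}\le r/4$. If $m_1>0$, then $E>r/(4NK)$ and
\[
(m_1-1)NT_s\le KE+\lambda^{-1}\log(4NKE/r).
\]
In both cases $m_1\le CE$. Thus $x_m\le KE+m_1NK\le CE$ for $m\le m_1$.

For $m\ge m_1$ we have $S_m\le r/2$, and so $x_{m+1}\le\max\{x_m-r/2,S_m\}$. This has two consequences. First, $x_m\le C(E+\delta)$ for all $m$. Second, $x_m\le r$ for all $m\ge m_2:=m_1+\lceil2x_{m_1}/r\rceil$.

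Since $m_2\le CE+1$, the first consequence gives $x_m\le CB_C(t_{mN})$ for $m\le m_2$. For $m>m_2$, the second gives $x_m\le S_{m-1}$, and the same bound follows from \eqref{eq:shift}. The remaining indices are covered by $R(k)\le x_m+S_m$ for $mN\le k\le(m+1)N$.
\end{proof}

\subsection{Feedback Linearized Model Predictive Control}
Choose positive definite matrices $W_1,W_2$ and a number $\gamma>e^{\lambda T_s}$. Let $s_n(j|k)$ be the real vector that stacks $z_n(j|k)$, $\xi_n(j|k)$ and $w_n(j|k)$. Optimal values carry a star.

The \emph{shifted plan} at time $t_k$ consists of $w_n^*(j|k-1)$ for $k\le j\le k+N-2$, followed by a zero input. At $k=0$ it is zero. Let $z_n^\circ(j|k)$ be the output that \eqref{eq:pred} predicts for this plan from the current $z_n(t_k)$, $\xi_n(t_k)$, and put
\[
\hat R_n(k)=\big(\ninf{z_n^\circ(k+N|k)}-\epsilon\Lambda_{k+N-1}/2\big)_+ .
\]
For $n=1$ and then for $n=2$, the controller solves
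\begin{subequations}\label{eq:QP}
\begin{gather}
\min_{w_n(\cdot|k)}\ \sum_{j=k}^{k+N-1}\gamma^{2(j-k)}s_n(j|k)^TW_ns_n(j|k)\quad\text{s.t.}\\
z_n(k|k)=z_n(t_k),\qquad\xi_n(k|k)=\xi_n(t_k),\\
\eqref{eq:pred}\text{ and }\eqref{eq:box},\qquad j=k,\dots,k+N-1,\\
\xi_n(k+N|k)=0,\quad\ninf{z_n(k+N|k)}\le\hat R_n(k).\label{eq:terminal}
\end{gather}
\end{subequations}
For $n=2$, both the model and $z_2^\circ$ use the continuous-time heading plan $z_1^*(t|k)$ just computed. The two problems are strictly convex QPs, in $2N$ and $4N$ real variables. We write
\[
R_n(k)=\ninf{z_n^*(k+N|k)},\qquad R(k)=\max_{n}R_n(k).
\]
Algorithm~\ref{alg} collects the design.

\begin{algorithm}[!h]
\caption{Global FL-MPC}\label{alg}
\textit{Offline:}
\begin{algorithmic}[1]
\State Choose $N\ge1$, $\beta\in\{2,3\}$, $W_1,W_2\succ0$, $\gamma>e^{\lambda T_s}$, and $\bar L,k_s,\epsilon$ as in \eqref{eq:Lbar}, \eqref{eq:ks}, \eqref{eq:eps}.
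\State Set $\xi_1(0)=0$, $\xi_2(0)=0$ and $R(-1)=0$. Declare idle those of $I_0,\dots,I_{N-2}$ that are not moving.
\end{algorithmic}
\textit{Online, at $t_k$, with $j=k+N-1$:}
\begin{algorithmic}[1]
\State Measure $q(t_k)$ and compute $z_1(t_k)$, $z_2(t_k)$.
\If{none of $I_k,\dots,I_j$ is moving and $R(k-1)>0$}
\State Make $I_j$ rocking, using \eqref{eq:rule} with $R=R(k-1)$.
\ElsIf{$I_j$ is not moving}
\State Make $I_j$ idle.
\EndIf
\State Solve \eqref{eq:QP} for $n=1$, then for $n=2$. Store $R(k)$.
\State On $I_k$, apply \eqref{eq:law} and \eqref{eq:comp} with $w_n(k)=w_n^*(k|k)$.
\end{algorithmic}
\end{algorithm}

The type of a period is never revised. Also, the steering equation is undisturbed, so the inputs on all of $I_k$ can be computed at $t_k$.

\begin{theorem}\label{thm:main}
Let \eqref{eq:Ts} and Assumption~\ref{ass} hold. There are $C,\bar\delta>0$, depending only on the design data, such that Algorithm~\ref{alg} has the following properties for every initial state with $|\varphi(0)|\le\bar\varphi$.
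\begin{enumerate}
\item[(a)] For every $\delta$, both QPs are feasible at every step, and \eqref{eq:constr} holds for all $t\ge0$.
\item[(b)] If $\delta\le\bar\delta$, then for all $t\ge0$
\[
\|\tilde q(t)\|\le C\big(B_C(t)+B_C(t)^{1/\beta}\big).
\]
\item[(c)] If $\delta\le\bar\delta$ and any $N$ consecutive periods include a moving one, then no rocking occurs and $\|\tilde q(t)\|\le CB_C(t)$ for all $t\ge0$.
\end{enumerate}
In particular, Algorithm~\ref{alg} solves Problem~\ref{prob}.
\end{theorem}

\begin{proof}
We proceed in four parts.

\emph{(I) Feasibility and constraints.}
We use induction on $k$. The states $\xi_n$ are not affected by the disturbances, and $A_n(j)$ does not change once $I_j$ has entered the horizon. Hence the shifted plan reproduces the values $\xi_n^*(j|k-1)$. It therefore satisfies \eqref{eq:box} and has $\xi_n=0$ at $t_{k+N-1}$. The same is true of the zero plan at $k=0$.

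Replace the last input of this plan by the input of Proposition~\ref{prop:term}. The result, which we call the \emph{candidate}, satisfies \eqref{eq:box} and \eqref{eq:terminal}. For $n=2$ the proposition applies because the heading plan satisfies its boxes, which give $|\chi|\le\eta$ as in \eqref{eq:eta}. Both QPs are thus feasible, and Lemma~\ref{lem:constr} proves (a).

\emph{(II) Recursions for the terminal error and the cost.}
For $k\ge1$, let $D_n(k)$ be the largest of the numbers
\begin{gather*}
\ninf{z_n^\circ(j|k)-z_n^*(j|k-1)},\qquad k\le j\le k+N-1,\\
\ninf{z_n^\circ(k+N|k)-z_n^*(k+N-1|k-1)} .
\end{gather*}
Then $z_n^\circ(k+N-1|k)$ and $z_n^\circ(k+N|k)$ have maximum norm at most $R_n(k-1)+D_n(k)$. By \eqref{eq:terminal},
\begin{equation}\label{eq:Rrec}
R_n(k)\le\big(R_n(k-1)-\epsilon\Lambda_{k+N-1}/2\big)_++D_n(k).
\end{equation}

Consider $N$ consecutive steps. Either one of them appends a moving period, or the horizon of the last one contains no moving period. In the first case $\epsilon\Lambda_{k+N-1}/2=2r$ at that step. In the second case, at the last step, either $R(k-1)=0$ or \eqref{eq:cap} applies. So one of the steps has
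\[
\epsilon\Lambda_{k+N-1}/2\ge\min\{r,R_n(k-1)\},\qquad n=1,2 .
\]
At that step, \eqref{eq:Rrec} shows that $R_n,D_n$ satisfy \eqref{eq:drop}.

Let $U_n(k)$ be the square root of the optimal cost. The first $N-1$ stage vectors of the candidate equal $s_n^*(j|k-1)$, except for a change of at most $D_n(k)$ in the entries of $z_n$. Their weights are $\gamma^{-2}$ times those of step $k-1$. By Proposition~\ref{prop:term}, the last stage vector has norm at most $C(R_n(k-1)+D_n(k))$. Optimality and the triangle inequality give
\begin{equation}\label{eq:Urec}
U_n(k)\le\gamma^{-1}U_n(k-1)+C\big(R_n(k-1)+D_n(k)\big).
\end{equation}

Suppose now that, for a given $n$ and some $K$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
R_n(0),\,U_n(0)\le KE,\\
D_n(k)\le K\min\{1,B_K(t_k)\},\quad k\ge1,
\end{gathered}
\end{equation}
and that $\delta\le r/(4NK)$. Then $R_n$ is decaying by Lemma~\ref{lem:seq}. So is $U_n$: iterate \eqref{eq:Urec} and use that, by \eqref{eq:shift},
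\[
\sum_{m=0}^k\gamma^{-m}B_C(t_{k-m})\le\frac{B_C(t_k)}{1-e^{\lambda T_s}/\gamma}.
\]

\emph{(III) Heading and position.}
Let $\delta\le1$. We verify \eqref{eq:hyp} for $n=1$ and then for $n=2$. Put $P(k)=\int_{I_k}|d_1|\,dt$. Since $\kappa$ is Lipschitz on $[-\bar\varphi,\bar\varphi]$, we have $|d_1|\le C|z_0|+\delta$. By \eqref{eq:z0}, $P$ is decaying and $P(k)\le C$.

By \eqref{eq:z1}, all the differences that define $D_1(k)$ equal $\int_{I_{k-1}}d_1\,dt$. For the last one, note that the shifted plan has $\chi=0$ on $I_{k+N-1}$. Hence $D_1(k)\le P(k-1)$. At $k=0$, the output $z_1^\circ$ is constant and equal to $\theta(0)-\theta_r(0)$, so the candidate gives $R_1(0),U_1(0)\le CE$. Thus \eqref{eq:hyp} holds for $n=1$ with a constant $K_1$. From now on let $\delta\le r/(4NK_1)$, so that $R_1$ and $U_1$ are decaying.

By \eqref{eq:unit}, the planned $z_1$ changes within $I_j$ by at most $\bar vT_s(|\xi_1(j)|+T_s|\mu_1(j)|)+|\alpha_1(j)|$. Therefore
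\begin{equation}\label{eq:plan}
|z_1^*(t|k)|\le CU_1(k),\qquad t\in[t_k,t_{k+N}].
\end{equation}

Each difference that defines $D_2(k)$ is the sum of $\int_{I_{k-1}}d_p\,dt$ and of integrals, over at most $N+1$ periods, of
\[
v_ae^{\ii\theta_a}(1+c)\big(e^{\ii\psi}-e^{\ii\psi'}\big).
\]
Here $c$ is the signal planned at step $k-1$, extended by zero, and $(\psi,\psi')$ is
\begin{itemize}
\item $(z_1(t),\,z_1^*(t|k-1))$ on $I_{k-1}$;
\item $(z_1^*(t|k),\,z_1^*(t|k-1))$ on $[t_k,t_{k+N-1}]$;
\item $(z_1^*(t|k),\,0)$ on $I_{k+N-1}$.
\end{itemize}
On $I_{k-1}$ we have $|\psi-\psi'|\le P(k-1)$. Using \eqref{eq:plan} elsewhere, and $|e^{\ii\psi}-e^{\ii\psi'}|\le\min\{2,|\psi-\psi'|\}$, we obtain
\begin{multline*}
D_2(k)\le T_s\delta\\
+C\min\{1,\,P(k-1)+U_1(k-1)+U_1(k)\}.
\end{multline*}
At $k=0$, \eqref{eq:z2} with $c=0$ and \eqref{eq:plan} give $|z_2^\circ(j|0)|\le E+CU_1(0)\le CE$, whence $R_2(0),U_2(0)\le CE$. So \eqref{eq:hyp} holds for $n=2$, with a constant $K_2$ that does not depend on $\delta$. We take
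\[
\bar\delta=\min\{1,\ r/(4NK_1),\ r/(4NK_2)\}.
\]
For $\delta\le\bar\delta$, the sequences $U_1$, $U_2$ and $R$ are all decaying.

\emph{(IV) Tracking error of the car.}
Let $\Omega(k)=U_1(k)+U_2(k)+P(k)+\delta+\rho_k$. On $I_k$, the signals $\chi^0,c^0,b^0$ are bounded by $C(U_1(k)+U_2(k))$. The pulse terms in \eqref{eq:comp} vanish in an idle period. In a moving period they obey the same bound, because $|g|,|\hat g|\le C$ there. In a rocking period they are at most $C\rho_k$, by \eqref{eq:pulse} and \eqref{eq:box}. Hence $|\chi|+|c|+|b|\le C\Omega(k)$ on $I_k$.

Next, $|z_1|\le CU_1(k)+P(k)$ on $I_k$ by \eqref{eq:plan}. Since $|z_2(t_k)|\le CU_2(k)$, integrating \eqref{eq:z2} gives $|z_2|\le C\Omega(k)$. Moreover,
\begin{align*}
|\theta-\theta_a|&\le|z_1|+C|c|,\\
|\varphi-\varphi_a|&\le|z_0|+C(|\chi|+|c|+|b|).
\end{align*}
Together with Lemma~\ref{lem:aux}, \eqref{eq:z0} and \eqref{eq:shift}, this yields
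\[
\|\tilde q(t)\|\le CB_C(t)+C\rho_k,\qquad t\in I_k .
\]
Under the hypothesis of (c), the algorithm never creates a rocking period, and (c) follows. In general, $\rho_k=0$ for $k<N$. For $k\ge N$, \eqref{eq:rule} gives $\rho_k\le CR(k-N)^{1/\beta}\le CB_C(t)^{1/\beta}$. This proves (b).
\end{proof}

The inputs \eqref{eq:law} vary within a period. The guarantees survive a zero-order hold, at the price of a residual error.

\begin{corollary}\label{cor:zoh}
Under the hypotheses of Theorem~\ref{thm:main}, divide each period into equal intervals of length $T_h$. On each of them, apply the mean values of the inputs $v,\omega$ computed at $t_k$. Then (a) still holds. For a constant $K$ independent of $T_h$, (b) and (c) hold with $\delta$ replaced by $\delta+KT_h$.
\end{corollary}
\begin{proof}
Part (I) of the proof does not depend on the measured values of $z_1,z_2$. Averaging preserves the input bounds. The actual steering angle is the piecewise linear interpolant of the computed one, so it is admissible and differs from it by at most $2\bar\omega T_h$. This gives (a).

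Let $v^h$ be the held speed. The difference $v^h-v$ has zero mean on each hold interval. Hence $\int_{t_k}^t(v^h-v)f=O(T_h)$ on $I_k$, uniformly over functions $f$ with a given bound and Lipschitz constant. Compare the actual motion on $I_k$ with the motion from $q(t_k)$ under the unheld inputs. Taking $f=\kappa(\varphi)$ shows that the headings differ by $O(T_h)$. Adding a constant of size $O(T_h)$ to $d_\theta$ in the second motion makes them equal at $t_{k+1}$. Taking $f=e^{\ii\theta}$, we then do the same for the positions and $d_p$.

By induction on $k$, we obtain a closed-loop solution of Algorithm~\ref{alg} with disturbances bounded by $\delta+KT_h$. It agrees with the actual motion at every $t_k$ and stays within $O(T_h)$ of it. Theorem~\ref{thm:main} applies to this solution.
\end{proof}

\begin{remark}\label{rem:practice}
The constants have not been optimized. The boxes \eqref{eq:box} are conservative, and the proof gives a large $C$ and a small $\bar\delta$ when $T_s$ or the margin is small. Rocking uses instantaneous changes of speed, which \eqref{eq:car} allows but a real drive does not. For $\beta=2$, the number of strokes per period also grows without bound as the error vanishes. Theorem~\ref{thm:limits} shows that the exponent $1/2$ cannot be reached with a bounded number.
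\end{remark}

\section{Limits of Performance}\label{sec:limits}
We now compare Theorem~\ref{thm:main} with what any input can achieve, even one chosen with full knowledge of the future. In this section $\delta=0$.

\begin{definition}
A reference is \emph{$s$-trackable} if there are $C_0,\lambda_0,E_0>0$ with the following property. For every $t_0\ge0$ and every state with $|\varphi(t_0)|\le\bar\varphi$ and $E=\|\tilde q(t_0)\|\le E_0$, some input fulfills \eqref{eq:constr} and gives
\begin{equation}\label{eq:track}
\|\tilde q(t)\|\le C_0E^se^{-\lambda_0(t-t_0)},\qquad t\ge t_0 .
\end{equation}
\end{definition}

Algorithm~\ref{alg} can be started at any $t_0$. By Theorem~\ref{thm:main} with $\beta=2$, every reference satisfying Assumption~\ref{ass} is therefore $\frac12$-trackable. With $\beta=3$ and a constant reference, the algorithm achieves $s=\frac13$, and $v$ changes sign at most twice per period.

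\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] The reference $q_r\equiv0$ is not $s$-trackable for any $s>1/2$. If the number of sign changes of $v$ per unit time must be bounded independently of $E$, it is not $s$-trackable for any $s>1/3$.
\item[(b)] Let $q_r$ satisfy the bounds of Assumption~\ref{ass}, with $v_r$ Lipschitz. Then $q_r$ is $1$-trackable if and only if there are $T,\ell_0>0$ such that
\begin{equation}\label{eq:PE}
\int_t^{t+T}|v_r|\ge\ell_0,\qquad\forall t\ge0 .
\end{equation}
In that case Theorem~\ref{thm:main}(c) applies whenever $NT_s\ge T$ and $\bar L$ is small enough.
\end{enumerate}
\end{theorem}
\begin{proof}
Here constants may also depend on $C_0$, $\lambda_0$ and the bound on the sign changes. Write $X+\ii Y=e^{-\ii\theta}(p-p_r)$, $\tilde\theta=\theta-\theta_r$ and $\kappa=\kappa(\varphi)$. Then
\[
\dot X=v+v\kappa Y-v_r\cos\tilde\theta,\qquad\dot Y=-v\kappa X+v_r\sin\tilde\theta .
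\]
For $Z=Y+\kappa X^2/2$ this gives
\[
\dot Z=v_r(\sin\tilde\theta-\kappa X\cos\tilde\theta)+\dot\kappa X^2/2+v\kappa^2XY .
\]
Under \eqref{eq:constr}, the quantities $v,\kappa,\dot\kappa$ are bounded, so
\begin{equation}\label{eq:Z}
|\dot Z|\le C\big(|v_r|\,\|\tilde q\|+\|\tilde q\|^2\big).
\end{equation}
In both parts we start from a purely lateral error, $X=0$ and $Y=Z=E$, and assume \eqref{eq:track}.

(a) Take $t_0=0$. Since $Z\to0$ and $v_r=0$, \eqref{eq:Z} gives $E\le C\int_0^\infty\|\tilde q\|^2\le CE^{2s}$. Letting $E\to0$ shows that $s\le1/2$.

Now let the sign changes be bounded. For small $E$ we have $\cos\theta\ge1/2$. Then $|v|\le2|\dot x|$, and $x$ is monotone between sign changes of $v$. On each unit interval, therefore, $\int|v|\le C\sup\|\tilde q\|$. Since $|\dot Y|\le C|v|\,\|\tilde q\|^2$ and $Y\to0$, summing over these intervals gives $E\le CE^{3s}$. Hence $s\le1/3$.

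(b) Let $s=1$ and choose $T>0$ with $C_0e^{-\lambda_0T}\le1/2$. Then $|Z(t_0+T)|\le E/2+CE^2$. Integrating \eqref{eq:Z} gives
\[
\frac E2\le CE\int_{t_0}^{t_0+T}|v_r|+CE^2 .
\]
Dividing by $E$ and letting $E\to0$ yields \eqref{eq:PE}.

Conversely, assume \eqref{eq:PE} and $NT_s\ge T$, and let $a>0$ be a Lipschitz constant of $v_r$. Any $N$ consecutive periods contain an instant $t^*$ with $|v_r(t^*)|\ge\ell_0/T$. Put $\tau=\min\{T_s/2,\ell_0/(2aT)\}$. One of these periods contains an interval of length $\tau$ with endpoint $t^*$. On it, $v_r$ keeps its sign and $|v_r|\ge\ell_0/(2T)$. That period is moving if $\bar L\le\ell_0\tau/(2T)$. So Theorem~\ref{thm:main}(c) applies from any starting time, and $q_r$ is $1$-trackable.
\end{proof}

\begin{remark}
Two other features of Theorem~\ref{thm:main} cannot be removed. The delay of order $E$ in \eqref{eq:B} is necessary, because $|p-p_r|$ decreases at rate at most $2\bar v$. A margin on the speed is necessary too: a car that starts behind a straight reference with $v_r\equiv\bar v$ never reduces its lag. We do not claim that the two steering margins are necessary.
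\end{remark}

\section{Conclusions}\label{sec:concl}
We have presented a feedback linearized MPC for the kinematic car that needs two convex QPs per period. It combines a nonsingular dynamic linearization, an auxiliary trajectory that supplies motion when the reference does not, and a terminal constraint that is always feasible. Under \eqref{eq:Ts}, and for references with preview and a known margin, it respects the limits on speed, steering rate and steering angle and tracks the full state globally, with an optimal worst-case exponent in the initial error. The scheme has not been tested on a vehicle. Such tests, less conservative constraint sets and bounds on the acceleration remain for future work.

\end{document}
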